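\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\gr}{{\mathcal G}}
\newcommand{\er}{{\mathcal E}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ar}{{\mathcal A}_{\mathrm r}}
\newcommand{\Ad}{{\mathcal A}_{\mathrm d}}
\newcommand{\Cd}{C_{\mathrm{det}}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
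\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Quantum Ahlswede Dichotomy\\ by Deterministic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the quantum Ahlswede dichotomy for entanglement transmission over arbitrarily varying quantum channels (AVQC's). It uses no coding theorem for single or compound channels. Encoder and decoder come from two polar decompositions, and their error is bounded through a quadratic polynomial in random signs.\\
The codes are deterministic, so the proof also gives a stronger statement. For every AVQC with finite-dimensional input and output and a classical adversary, the deterministic and the random entanglement transmission capacity both equal the regularized worst-case coherent information of the convex hull. The capacity for classical messages need not be assumed positive.
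\end{abstract}

\section{Introduction}\label{sec:intro}
A sender wants to pass half of a maximally entangled state to a receiver through $l$ uses of a quantum channel. At each use an adversary selects the channel from a set $\fri$. Sender and receiver know $\fri$ but not the selection. The adversary knows their code but not the value of any randomness they share.

Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite[Theorem 3]{abbn} showed for finite $\fri$ that the capacity $\Ar(\fri)$ with common randomness is a regularized coherent information. They also showed that the deterministic capacity $\Ad(\fri)$ equals $\Ar(\fri)$ unless the capacity $\Cd(\fri)$ for classical messages vanishes. Their long paper \cite{abbn-long} supplies the converse, treats infinite $\fri$, and conjectures that $\Ad=\Ar$ always holds.

Their proof, like the later one for quantum jammers in \cite{bdnw}, has three layers. The first is the coding theorem for compound quantum channels \cite{bbn}, which rests on decoupling for Haar-random subspaces, nets of channels and a compound BSST lemma. (A recent alternative \cite{rizzo} uses Schur--Weyl duality.) The second turns compound codes into random codes with little randomness. The third sends that randomness ahead with a classical code.

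The proof below drops the first and third layers. We construct a binary test that accepts every output the adversary can produce from one fixed input, and we convert it into a deterministic code by a second-moment computation. The error is bounded by the squared norm of a \emph{quadratic} polynomial in random signs. Such polynomials have small high moments, so serving $N$ channels with one code costs a factor of order $(\log N)^2$ instead of $N$. For $N=|\fri|^l$ this factor is harmless. We thus obtain the dichotomy together with the conjectured equality $\Ad=\Ar$, of which we know no earlier proof.

Several ideas are borrowed. Averaging over permutations and then sampling a few of them are Ahlswede's robustification \cite{ahlswede-robust} and elimination \cite{ahlswede-elim} arguments, here applied to a test. Tests were merged for compound channels in \cite{ajw}. Can and Wilde \cite{can-wilde} and Cheng \cite{cheng} bound the error for a single quantum channel by that of a binary test, using Petz recovery. Closest to our decoder are the polar recovery of Rizzo et al.\ \cite{rizzo}, which is analyzed through an averaged Gram matrix, and the decoder of Ma, Tan and Wright \cite{mtw} for orthogonal unitary errors. Our encoder is a sign version of the Gaussian codes in \cite{hsw}, made isometric in the spirit of \cite{bkn}. The moment inequality is Bonami's \cite{bonami}, and the reduction to finite $\fri$ follows \cite{abbn-long}. Everything we need from these sources is proved below. The new points are Lemma \ref{lem:code} and the placement of the permutation label in the reference system of the test, so that the receiver need not be told it.

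Sections \ref{sec:notation} and \ref{sec:codes} contain notation and definitions. The result is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:symm} draws a consequence for symmetrizable AVQC's.

\section{Notation and conventions}\label{sec:notation}
Hilbert spaces are complex and finite-dimensional, and logarithms have base two. We write $\cs(\hr)$ for the states on $\hr$, $\pi_\hr$ for the maximally mixed state, and $\mathcal C(\hr,\kr)$ for the channels (CPTP maps) from $\hr$ to $\kr$. Identity factors in tensor products are often omitted. If $\phi$ purifies $\rho$ and $S$ is the von Neumann entropy, the coherent information is
\[I_c(\rho,\cn):=S(\cn(\rho))-S\big((id\otimes\cn)(\pr\phi)\big).\]
It is continuous, at most $\log\dim\hr$, and additive for product states sent through product channels. With $\Phi\in\fr\otimes\fr$ the standard maximally entangled unit vector, the entanglement fidelity is
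\[F_e(\pi_\fr,\cm):=\langle\Phi,(id\otimes\cm)(\pr\Phi)\Phi\rangle.\]

We use the following textbook facts.
\begin{enumerate}
\item Let $|Z|:=(Z^*Z)^{1/2}$. If the target space of $Z$ has at least the dimension of its domain, then $Z=W|Z|$ for an isometry $W$. Moreover, $\mathrm{Re}\tr J^*Z\le\tr|Z|$ for every isometry $J$.
\item For a finite set $\bS$, the sequences in $\bS^l$ have at most $(l+1)^{|\bS|}$ types (empirical distributions). For each type $q$, the set of sequences of that type has $q^{\otimes l}$-probability at least $(l+1)^{-|\bS|}$ \cite[Section 11.1]{cover-thomas}.
\item For a state $\tau$ and $\omega\ge0$, the relative entropy $S(\tau\|\omega):=\tr\tau(\log\tau-\log\omega)$ does not increase when the same measurement is applied to both arguments \cite{lindblad}. This is needed only for the converse.
\end{enumerate}

\section{Codes for entanglement and message transmission}\label{sec:codes}
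The definitions are those of \cite{abbn}. An AVQC is given by a non-empty set $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$. At block length $l$ the adversary chooses $s^l\in\bS^l$, which results in the channel $\cn_{s^l}:=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$. The AVQC is called finite if $\bS$ is.

A \emph{deterministic $(l,k)$-code} is a pair $\cP\in\mathcal C(\fr,\hr^{\otimes l})$, $\crr\in\mathcal C(\kr^{\otimes l},\fr')$, where $\dim\fr=k$ and $\fr\subset\fr'$. A \emph{random $(l,k)$-code} is a probability measure on such pairs for which the integrands below are measurable. Deterministic codes are identified with point measures.

\begin{definition}
The random capacity $\Ar(\fri)$ is the supremum of all $R\ge0$ for which there are random $(l,k_l)$-codes $\mu_l$ with $\liminf_{l}\frac1l\log k_l\ge R$ and
\[\lim_{l\to\infty}\ \inf_{s^l\in\bS^l}\int F_e(\pi_{\fr_l},\crr\circ\cn_{s^l}\circ\cP)\,d\mu_l(\cP,\crr)=1.\]
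Allowing only deterministic codes defines $\Ad(\fri)$.
\end{definition}

A message code of size $k$ consists of states $\rho_1,\dots,\rho_k$ on $\hr^{\otimes l}$ and a POVM $(E_i)_{i=1}^k$ on $\kr^{\otimes l}$. The capacity $\Cd(\fri)$ is defined in the same way, with the requirement $\inf_{s^l}\frac1k\sum_i\tr E_i\cn_{s^l}(\rho_i)\to1$.

\section{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
Every AVQC $\fri\subset\mathcal C(\hr,\kr)$, finite or not, satisfies
\begin{equation}\label{eq:main}
\Ad(\fri)=\Ar(\fri)=\lim_{l\to\infty}\frac1l\max_{\rho\in\cs(\hr^{\otimes l})}\ \inf_{\cn\in\conv(\fri)}I_c(\rho,\cn^{\otimes l}).
\end{equation}
\end{theorem}

\emph{\underline{Remark}. The second equality is part 1 of the dichotomy \cite[Theorem 3]{abbn}. The first implies part 2, which asserts it when $\Cd(\fri)>0$. The result \cite[Theorem 4]{abbn} on infinite AVQC's is included as well. We make no claim about the quantum jammers of \cite{bdnw}.}

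The maxima in (\ref{eq:main}) are attained by upper semicontinuity, and product inputs show that they are superadditive in $l$. By Fekete's lemma the limit exists and equals the supremum over $l$. We denote it by $\bar I(\fri)$.

\section{Proof}\label{sec:proof}
Since $\Ad\le\Ar$, it suffices to show $\Ad\ge\bar I$ and $\Ar\le\bar I$. First, we construct a test for a finite AVQC. Second, we turn tests into deterministic codes. Third, we pass to infinite AVQC's. Fourth, we prove the converse.

\begin{definition}
An \emph{$(\eps,\delta)$-test} for a family $\{\cm_t\}\subset\mathcal C(\hr,\kr)$ consists of a Hilbert space $\gr$, a unit vector $\psi\in\gr\otimes\hr$ and an operator $0\le T\le\idn$ on $\gr\otimes\kr$ such that
\[\tr_\gr T\le\delta\,\idn_\kr\qquad\text{and}\qquad \tr\big[(\idn-T)(id\otimes\cm_t)(\pr\psi)\big]\le\eps\quad\text{for all }t.\]
\end{definition}

\subsection{Tests for a finite AVQC}
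\begin{lemma}\label{lem:test}
Let $\fri$ be finite, $m\in\nn$, $\rho\in\cs(\hr^{\otimes m})$ and $\eta>0$. Put $I:=\inf_{\cn\in\conv(\fri)}I_c(\rho,\cn^{\otimes m})$. There is $c\in(0,\eta]$ such that for every $n\in\nn$ and $l=mn$ the family $\{\cn_{s^l}\}_{s^l\in\bS^l}$ has an $(\eps,\delta)$-test with
\[\eps=10M\,2^{-cn},\qquad\delta=2M\,2^{-n(I-4\eta)},\qquad\text{where }M:=(l+1)^{|\bS|}.\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: one type.} The $u$-derivative of $\log\tr\tau^{1+u}$ is jointly continuous in the state $\tau$ and in $u\in[-\frac12,\frac12]$, and it equals $-S(\tau)$ at $u=0$. By compactness there is $u\in(0,\frac12]$ with
\[\tr\tau^{1\pm u}\le2^{\mp uS(\tau)+u\eta/2}\]
for all states $\tau$ on $\hr^{\otimes m}\otimes\kr^{\otimes m}$ or on $\kr^{\otimes m}$. Put $c:=u\eta/2$ and $\gamma:=2^{-cn}$. By Markov's inequality, the eigenvalues of $\tau^{\otimes n}$ below $2^{-n(S(\tau)+\eta)}$ sum to at most $\gamma$, and so do those above $2^{-n(S(\tau)-\eta)}$.

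Let $\chi\in\hr^{\otimes m}\otimes\hr^{\otimes m}$ purify $\rho$, and let $\psi_0:=\chi^{\otimes n}\in\gr_0\otimes\hr^{\otimes l}$, where $\gr_0$ collects the purifying factors. For a type $q$ of $\bS^l$ put
\[\cn_q:=\sum_sq(s)\cn_s,\qquad\tau_q:=(id\otimes\cn_q^{\otimes m})(\pr\chi),\qquad\omega_q:=\cn_q^{\otimes m}(\rho).\]
Let $P_q$ be the spectral projection of $\tau_q^{\otimes n}$ for the eigenvalues $\ge2^{-n(S(\tau_q)+\eta)}$. Let $Q_q$ be that of $\omega_q^{\otimes n}$ for the eigenvalues $\le2^{-n(S(\omega_q)-\eta)}$. Set $T_q:=Q_qP_qQ_q$. Since $P_q\le2^{n(S(\tau_q)+\eta)}\tau_q^{\otimes n}$ and $S(\omega_q)-S(\tau_q)\ge I$,
\[\tr_{\gr_0}T_q\le2^{n(S(\tau_q)+\eta)}\,Q_q\,\omega_q^{\otimes n}Q_q\le2^{-n(I-2\eta)}\idn.\]
If $\xi$ purifies $\tau_q^{\otimes n}$, then $(\idn-P_q)\xi$ and $(\idn-Q_q)\xi$ have norm at most $\sqrt\gamma$. Hence
\[\tr\big[(\idn-T_q)\tau_q^{\otimes n}\big]=\|(\idn-Q_q)\xi\|^2+\|(\idn-P_q)Q_q\xi\|^2\le\gamma+(2\sqrt\gamma)^2=5\gamma.\]

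\emph{Step 2: all types.} Put $B:=\sum_qT_q$ and $T_0:=B(B+\gamma\idn)^{-1}$. Then $0\le T_0\le\idn$ and $T_0\le B/\gamma$. Inversion reverses the order of positive definite operators, and $\gamma/(y+\gamma)\le1-y+\gamma$ for $y\in[0,1]$. Thus
\[\idn-T_0=\gamma(B+\gamma\idn)^{-1}\le\gamma(T_q+\gamma\idn)^{-1}\le\idn-T_q+\gamma\idn.\]
Consequently,
\begin{equation}\label{eq:T0}
\tr_{\gr_0}T_0\le M\gamma^{-1}2^{-n(I-2\eta)}\idn,\qquad\tr\big[(\idn-T_0)\tau_q^{\otimes n}\big]\le6\gamma\quad\text{for all types }q.
\end{equation}

\emph{Step 3: all sequences.} Define
\[h(s^l):=\tr\big[(\idn-T_0)(id\otimes\cn_{s^l})(\pr{\psi_0})\big]\in[0,1].\]
By (\ref{eq:T0}), the mean of $h$ under $q^{\otimes l}$ is at most $6\gamma$ for every type $q$. For a uniformly random permutation $\sigma$, the sequence $\sigma s^l:=(s_{\sigma(1)},\dots,s_{\sigma(l)})$ is uniform on the type class of $s^l$. Fact 2 therefore gives $\E\,h(\sigma s^l)\le6M\gamma$.

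Draw $K:=\lceil1/\gamma\rceil$ permutations independently. Since $2^y\le1+y$ on $[0,1]$ and $|\bS|^l\le2^M$,
\[\E\sum_{s^l\in\bS^l}2^{\sum_jh(\sigma_js^l)}\le2^M(1+6M\gamma)^K\le2^{M+9M\gamma K}\le2^{10M\gamma K}.\]
So we can fix $\sigma_1,\dots,\sigma_K$ with $\frac1K\sum_jh(\sigma_js^l)\le10M\gamma=\eps$ for all $s^l$.

Let $U_j$ be the unitary, on $\hr^{\otimes l}$ or on $\kr^{\otimes l}$, that moves factor $i$ to position $\sigma_j(i)$. Then $U_j^*\cn_{s^l}(U_j\,\cdot\,U_j^*)U_j=\cn_{\sigma_js^l}$. Define
\[\gr:=\mathbb C^K\otimes\gr_0,\qquad\psi:=\frac1{\sqrt K}\sum_j|j\rangle\otimes U_j\psi_0,\qquad T:=\sum_j\pr j\otimes U_jT_0U_j^*.\]
As $T$ is block diagonal,
\[\tr\big[(\idn-T)(id\otimes\cn_{s^l})(\pr\psi)\big]=\frac1K\sum_jh(\sigma_js^l)\le\eps.\]
Finally, (\ref{eq:T0}), $K\le2/\gamma$ and $c\le\eta$ give $\tr_\gr T\le2M\gamma^{-2}2^{-n(I-2\eta)}\idn\le\delta\idn$.
\end{IEEEproof}

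\subsection{Deterministic codes}
Below, $x=(x_\alpha)$ is a finite family of independent uniform signs. The next lemma is a standard consequence of Bonami's inequality \cite{bonami}, \cite[Chapter 9]{odonnell}. We include the proof.

\begin{lemma}\label{lem:signs}
Let $r\in\nn$. Let $w_t$ be at most $2^r$ polynomials in $x$ of degree at most two, with coefficients in a Hilbert space and $\E\|w_t\|^2\le\kappa$. Then some choice of signs has $\|w_t(x)\|^2\le8r^2\kappa$ for all $t$.
\end{lemma}

\begin{IEEEproof}
Write $\|f\|_p:=(\E|f|^p)^{1/p}$. Let $f=a+x_1b$ be real, with $a,b$ not depending on $x_1$. H\"older's inequality and $\binom{2r}{2j}/\binom rj=\prod_{i=1}^j\frac{2r-2i+1}{2i-1}\le(2r-1)^j$ give
\[\E f^{2r}=\sum_{j=0}^r\binom{2r}{2j}\E\,a^{2r-2j}b^{2j}\le\big(\|a\|_{2r}^2+(2r-1)\|b\|_{2r}^2\big)^r.\]
By induction on the number of variables, $f=\sum_Af_A\prod_{\alpha\in A}x_\alpha$ satisfies $\|f\|_{2r}^2\le\sum_A(2r-1)^{|A|}f_A^2$. In degree at most two this is at most $4r^2\,\E f^2$.

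Now $\|w_t\|^2$ is the sum of the squares of the real coordinates of $w_t$. The triangle inequality for $\|\cdot\|_r$ yields $(\E\|w_t\|^{2r})^{1/r}\le4r^2\kappa$. Hence $\E\sum_t\|w_t\|^{2r}\le(8r^2\kappa)^r$, which proves the claim.
\end{IEEEproof}

\begin{lemma}[From tests to codes]\label{lem:code}
Let $r\in\nn$, and suppose that a family of at most $2^r$ channels $\cm_t\in\mathcal C(\hr,\kr)$ has an $(\eps,\delta)$-test. If $\dim\fr=k\le\dim\hr$, there are $\cP\in\mathcal C(\fr,\hr)$ and $\crr\in\mathcal C(\kr,\fr)$ with
\[1-F_e(\pi_\fr,\crr\circ\cm_t\circ\cP)\le320\,r^2(\eps+k\delta)\qquad\text{for all }t.\]
\end{lemma}

\begin{IEEEproof}
For operators $Z$ with domain $\fr$ we use the Hilbert space norm given by $\|Z\|^2:=\frac1k\tr Z^*Z=\|(\idn\otimes Z)\Phi\|^2$. Let $V_t:\hr\to\kr\otimes\er$ be a Stinespring isometry of $\cm_t$. The isometry
\[J_t:\fr\to\fr\otimes\gr\otimes\kr\otimes\er,\qquad J_tf:=f\otimes(\idn_\gr\otimes V_t)\psi,\]
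leaves $f$ untouched, and the code will imitate it. Since $(\idn-T)^2\le\idn-T$, we have $\|(\idn-T)J_t\|^2\le\eps$.

\emph{Step 1: the code.} Let $(e_\alpha)$ be an orthonormal basis of $\fr\otimes\gr$, and put $g:=\sum_\alpha x_\alpha e_\alpha$. Define $L:\fr\to\hr$ and $Y,X:\fr\otimes\gr\otimes\kr\to\kr$ by
\[Lf:=(\langle g|\otimes\idn_\hr)(f\otimes\psi),\qquad Y:=\langle g|\otimes\idn_\kr,\qquad X:=YT.\]
Because $V_t$ and $\langle g|$ act on different factors,
\begin{equation}\label{eq:swap}
V_tL=YJ_t.
\end{equation}
By Fact 1, $L=W|L|$ and $X^*=D|X^*|$ with isometries $W:\fr\to\hr$ and $D:\kr\to\fr\otimes\gr\otimes\kr$. The operator $DX=D|X^*|D^*$ is positive and $(DX)^*DX=X^*X$, so $DX=|X|$. The code, which does not depend on $t$, is
\[\cP(a):=WaW^*,\qquad\crr(b):=\tr_{\gr\otimes\kr}DbD^*.\]

\emph{Step 2: its error, for any choice of signs.} The error $1-F_e(\pi_\fr,\crr\circ\cm_t\circ\cP)$ is the squared distance of $(\idn\otimes DV_tW)\Phi$ from the subspace $\Phi\otimes\gr\otimes\kr\otimes\er$. This subspace contains $(\idn\otimes J_t)\Phi$, so the error is at most $\|DV_tW-J_t\|^2$.

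Since $|DV_tL|=|L|$, Fact 1 gives
\[\|W-L\|^2=1+\|L\|^2-\tfrac2k\tr|L|\le\|DV_tL-J_t\|^2,\]
and hence $\|DV_tW-J_t\|\le2\|DV_tL-J_t\|$. By (\ref{eq:swap}) and $DYT=|X|$,
\[DV_tL-J_t=DY(\idn-T)J_t+(|X|-\idn)J_t.\]
Using $(y-1)^2\le(y^2-1)^2$ for $y\ge0$, we arrive at
\begin{equation}\label{eq:poly}
1-F_e(\pi_\fr,\crr\circ\cm_t\circ\cP)\le8\|w_t\|^2,\qquad w_t:=Y(\idn-T)J_t\ \oplus\ (X^*X-\idn)J_t.
\end{equation}
Here $w_t$ is a polynomial in $x$ of degree at most two.

\emph{Step 3: the second moment.} From $\E\,Y^*Y=\idn$ we get $\E\|Y(\idn-T)J_t\|^2\le\eps$. Next, $X=\sum_\alpha x_\alpha X_\alpha$ with $X_\alpha:=(\langle e_\alpha|\otimes\idn_\kr)T$, and
\[\sum_\alpha X_\alpha^*X_\alpha=T^2\le\idn,\qquad\sum_\alpha X_\alpha X_\alpha^*=k\tr_\gr T^2\le k\delta\idn.\]
The functions $1$ and $x_\alpha x_\beta$, $\alpha<\beta$, are orthonormal. Therefore
\begin{align*}
\E\|(X^*X-\idn)J_t\|^2&=\|(\idn+T)(\idn-T)J_t\|^2+\sum_{\alpha<\beta}\|(X_\alpha^*X_\beta+X_\beta^*X_\alpha)J_t\|^2\\
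&\le4\eps+2\sum_{\alpha,\beta}\|X_\alpha^*X_\beta J_t\|^2
\le4\eps+2k\delta\sum_\beta\|X_\beta J_t\|^2\le4\eps+2k\delta.
\end{align*}
Thus $\E\|w_t\|^2\le5(\eps+k\delta)$. Choose the signs by Lemma \ref{lem:signs} and apply (\ref{eq:poly}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of $\Ad(\fri)\ge\bar I(\fri)$ for finite $\fri$]
Let $m,\rho,I$ be as in Lemma \ref{lem:test}. We must show $\Ad(\fri)\ge I/m$. Rate zero is achieved with $k=1$, so we may assume $I>0$ and take $0<\eta<I/5$. For $l=mn$ put $k:=\lfloor2^{n(I-5\eta)}\rfloor\le\dim\hr^{\otimes l}$. Apply Lemma \ref{lem:code} with $r=M$ to the test of Lemma \ref{lem:test}. This gives a deterministic $(l,k)$-code whose error, for every $s^l$, is at most
\[320M^2\big(10M2^{-cn}+2M2^{-\eta n}\big)\le3840\,(l+1)^{3|\bS|}\,2^{-cn}.\]
This bound tends to zero. For other block lengths, feed a fixed state into the fewer than $m$ surplus uses and discard their output. Hence $\Ad(\fri)\ge(I-5\eta)/m$, and we let $\eta\to0$.
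\end{IEEEproof}

\subsection{Infinite AVQC's}
\begin{IEEEproof}[Proof of $\Ad(\fri)\ge\bar I(\fri)$ for arbitrary $\fri$]
Distances between channels are taken in the diamond norm. For $\theta\in(0,1)$ let $\mathcal D_\theta(b):=(1-\theta)b+\theta\tr(b)\pi_\kr$. The channels $\mathcal D_\theta\circ\cn$, with $\cn$ in the closure of $\fri$, form a compact set. Their Choi operators are positive definite, so this set lies in the relative interior of $\mathcal C(\hr,\kr)$. Cover it by finitely many simplices in $\mathcal C(\hr,\kr)$ that meet it and have diameter at most $\theta$. Let $\fri_\theta$ be the finite set of their vertices.

Each $\mathcal D_\theta^{\otimes l}\circ\cn_{s^l}$ is a convex combination of products of members of $\fri_\theta$, and $F_e$ is affine in the channel. So a code $(\cP,\crr)$ for $\fri_\theta$ gives a code $(\cP,\crr\circ\mathcal D_\theta^{\otimes l})$ for $\fri$ with no larger error. By the finite case, for all $m$ and $\rho\in\cs(\hr^{\otimes m})$,
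\[\Ad(\fri)\ge\Ad(\fri_\theta)\ge\frac1m\inf_{\cn\in\conv(\fri_\theta)}I_c(\rho,\cn^{\otimes m}).\]
Every point of $\conv(\fri_\theta)$ has distance at most $3\theta$ from $\conv(\fri)$. For fixed $m$ and $\rho$, the map $\cn\mapsto I_c(\rho,\cn^{\otimes m})$ is uniformly continuous. Let $\theta\to0$, and then optimize over $m$ and $\rho$.
\end{IEEEproof}

\subsection{Converse}
We use the usual data processing argument (cf.\ \cite{bkn}) and absorb the common randomness by time sharing.

\begin{IEEEproof}[Proof of $\Ar(\fri)\le\bar I(\fri)$]
Take a random $(l,k)$-code whose mean fidelity is at least $1-\eps$ for all $s^l$, where $\eps>0$. For a unit vector $\phi\in\fr\otimes\hr^{\otimes l}$, a decoder $\crr$ and $\cm\in\mathcal C(\hr^{\otimes l},\kr^{\otimes l})$ put
\[\rho_\phi:=\tr_\fr\pr\phi,\qquad\tau:=(id\otimes\cm)(\pr\phi),\qquad E:=(id\otimes\crr^*)(\pr\Phi),\qquad f_{\phi,\crr}(\cm):=\tr E\tau.\]
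Then $0\le E\le\idn$ and $\tr_\fr E\le\idn/k$. So the measurement $\{E,\idn-E\}$ assigns weights at most $1/k$ and $k$ to the operator $\idn_\fr\otimes\cm(\rho_\phi)$. With $f=f_{\phi,\crr}(\cm)$, Fact 3 gives
\begin{equation}\label{eq:fano}
I_c(\rho_\phi,\cm)=S\big(\tau\,\|\,\idn_\fr\otimes\cm(\rho_\phi)\big)\ge f\log(fk)+(1-f)\log\frac{1-f}k\ge(2f-1)\log k-1.
\end{equation}

Since $f_{\phi,\crr}$ is linear in $\cm$, the functions $s^l\mapsto f_{\phi,\crr}(\cn_{s^l})$ span a finite-dimensional space of bounded functions on $\bS^l$. The fidelity of a pair $(\cP,\crr)$ is a convex combination of them, as one sees by decomposing $(id\otimes\cP)(\pr\Phi)$ into pure states. The mean fidelity therefore lies in their closed convex hull. Approximating it uniformly by a combination with rational weights, we find pairs $(\phi_j,\crr_j)$, $j=1,\dots,N$, possibly with repetitions, such that
\[\frac1N\sum_{j=1}^Nf_{\phi_j,\crr_j}(\cm)\ge1-2\eps\]
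for all $\cm=\cn_{s^l}$. By linearity this also holds for $\cm=\cn^{\otimes l}$ with $\cn\in\conv(\fri)$. For all such $\cn$, additivity and (\ref{eq:fano}) give
\[I_c\big(\rho_{\phi_1}\otimes\dots\otimes\rho_{\phi_N},\,\cn^{\otimes lN}\big)\ge N\big((1-4\eps)\log k-1\big).\]
As $\bar I(\fri)$ is a supremum over block lengths, $(1-4\eps)\frac1l\log k\le\bar I(\fri)+\frac1l$. Letting $l\to\infty$ and $\eps\to0$ proves the converse, and with it Theorem \ref{thm:main}.
\end{IEEEproof}

\section{Symmetrizability}\label{sec:symm}
Theorem \ref{thm:main} also determines $\Ar$ in the branch $\Cd=0$ of the dichotomy. A finite AVQC is \emph{symmetrizable} if, for every $l$ and every finite family of states $\rho_i$ on $\hr^{\otimes l}$, there are probability distributions $p_i$ on $\bS^l$ with
\[\sum_{s^l}p_i(s^l)\cn_{s^l}(\rho_j)=\sum_{s^l}p_j(s^l)\cn_{s^l}(\rho_i)\qquad\text{for all }i,j.\]
For finite AVQC's this is equivalent to $\Cd(\fri)=0$ \cite[Section VI]{abbn}, \cite[Section 8]{abbn-long}. We use this equivalence only for the second sentence of the corollary.

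\begin{corollary}
If $\Cd(\fri)=0$, then $\Ar(\fri)=0$. In particular, a finite symmetrizable AVQC has zero entanglement transmission capacity even with common randomness.
\end{corollary}

\begin{IEEEproof}
Given a deterministic code, encode message $i$ as $\cP(\pr i)$ and decode with a POVM satisfying $E_i\ge\crr^*(\pr i)$. Since $\pr\Phi\le\sum_i\pr i\otimes\pr i$, the average success probability is at least the entanglement fidelity. Hence $\Ar(\fri)=\Ad(\fri)\le\Cd(\fri)$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{abbn} R. Ahlswede, I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Entanglement transmission over arbitrarily varying quantum channels,'' arXiv:1004.5551, 2010.
\bibitem{abbn-long} R. Ahlswede, I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels,'' \emph{Commun. Math. Phys.} 317, 103--156, 2013.
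\bibitem{bdnw} H. Boche, C. Deppe, J. N\"otzel, A. Winter, ``Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy,'' arXiv:1801.04572, 2018.
\bibitem{bbn} I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Entanglement transmission and generation under channel uncertainty: universal quantum channel coding,'' \emph{Commun. Math. Phys.} 292, 55--97, 2009.
\bibitem{rizzo} J. Rizzo, F. Girardi, L. Lami, J. Eisert, L. Leone, ``Universal quantum coding,'' arXiv:2609.38038, 2026.
\bibitem{ahlswede-robust} R. Ahlswede, ``Arbitrarily varying channels with states sequence known to the sender,'' \emph{IEEE Trans. Inf. Theory} 32, 621--629, 1986.
\bibitem{ahlswede-elim} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete} 44, 159--175, 1978.
\bibitem{ajw} A. Anshu, R. Jain, N. A. Warsi, ``A hypothesis testing approach for communication over entanglement assisted compound quantum channel,'' arXiv:1706.08286, 2017.
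\bibitem{can-wilde} M. Can, M. M. Wilde, ``One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing,'' arXiv:2610.31501, 2026.
\bibitem{cheng} H.-C. Cheng, ``Quantum communication: a discrimination approach,'' arXiv:2610.40358, 2026.
\bibitem{mtw} F. Ma, X. Tan, J. Wright, ``Haar random codes attain the quantum Hamming bound, approximately,'' arXiv:2510.07158, 2025.
\bibitem{hsw} P. Hayden, P. W. Shor, A. Winter, ``Random quantum codes from Gaussian ensembles and an uncertainty relation,'' arXiv:0712.0975, 2007.
\bibitem{bkn} H. Barnum, E. Knill, M. A. Nielsen, ``On quantum fidelities and channel capacities,'' \emph{IEEE Trans. Inf. Theory} 46, 1317--1329, 2000.
\bibitem{bonami} A. Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \emph{Ann. Inst. Fourier} 20, 335--402, 1970.
\bibitem{cover-thomas} T. M. Cover, J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
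\bibitem{lindblad} G. Lindblad, ``Completely positive maps and entropy inequalities,'' \emph{Commun. Math. Phys.} 40, 147--151, 1975.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
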